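# Stochastic Complexity, Equal Width Histograms and the Size of the Test of Homogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several samples on a bounded interval may be declared homogeneous when one histogram code describes the pooled data more briefly than separate codes describe the samples. How many bins must the codes be allowed if false rejections are to be rare under every distribution? We study this for equal width histograms and a fixed number of samples of comparable sizes, when a sample of size $N$ may use up to $N^\gamma$ bins. For $1/2<\gamma<1$ the size of the test decreases polynomially, uniformly over all distributions. For $0<\gamma<1/2$ the size tends to 1. For $\gamma=1$ and two samples of equal size it is asymptotically at least $1/2$. The case $\gamma=1/2$ is left open. The positive result rests on a deterministic compactness property of nearly optimal histograms, proved by Diophantine approximation.

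**Mathematics Subject Classifications:** 62G10, 62G07, 62B10, 11J83

**Key Words and Phrases:** Histogram, Minimum description length, Quantization, Stochastic complexity, Test of homogeneity, Type I error

## 1. Introduction

A transmitter holding several data strings can quantize and encode them one at a time, or merge them and use a single code-book. If the strings have a common source, merging should be cheaper, because the source has to be learned only once. The minimum description length principle [11] turns this expectation into a test: homogeneity is rejected when merging saves nothing. No critical value has to be chosen.

Qian, Gabor and Gupta [9] studied this test for the equal width histogram codes of [4, 12, 15], and assessed it by simulation. Qian [8] extended it to variable widths. For Lipschitz densities bounded away from zero, and under conditions on the partitions, Theorem 5 of [8] states that the asymptotic power is 1 and that the statistic is $o(n)$ under the null hypothesis. The latter does not determine the sign of the statistic, and the control of the type I error is argued there only informally. The expansions in [15, 8] do determine the sign for a fixed smooth non-uniform density, since their leading term $n^{1/3}(\log n)^{2/3}$ is strictly subadditive. They say nothing about rough distributions or about the supremum over the null hypothesis.

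Related guarantees concern other statistics. Ryabko and Astola [13] give code based tests of prescribed level on finite alphabets, Ramdas [10] gives betting tests valid on general spaces, and Holmes et al. [5] study the consistency of truncated Pólya tree Bayes factors.

The difficulty here is that each sample selects its own quantization, and that equal width partitions are not nested. When two non-nested models fit equally well, their log-likelihood ratio can fluctuate on the scale $\sqrt n$; see Vuong [14] and, for Bayesian selection, [2]. Separate codes profit from such fluctuations more than the pooled code does.

In [8] the number of bins ranges up to $n$ in the definition of the code, and is at most $n^{\gamma}$ with $\gamma<1$ in the theorems. The exponent looks like a technical convenience. We show that, for equal widths and samples of comparable sizes, it decides whether the test is valid. The size tends to 0 when $1/2<\gamma<1$ and to 1 when $\gamma<1/2$. So the search must go well beyond the $n^{1/3}$ bins that suffice for estimating a smooth density. The full range $\gamma=1$ fails as well, at least for two samples of equal size. We do not treat variable widths.

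In Section 2 we show that quantizations with nearly shortest descriptions are close to one another. Section 3 states the results on the size of the test. All proofs are in Section 4.

## 2. Quantizations with Nearly Shortest Description

The data lie in $[0,1)$ and logarithms are natural. The *grid* $m$ has *knots* $j/m$ and *bins* $[(j-1)/m,j/m)$. For a sample $S$ of size $N$ with bin counts $N_1,\dots,N_m$, the predictive likelihood ([8], equation (19)) is

$$\tilde f(S;m)=m^N\frac{(m-1)!}{(N+m-1)!}\prod_{j=1}^m N_j!. \tag{1}$$

Fix $0<\gamma\le1$ and a constant $c_0$. The shortest predictive code length of a string $Z$ of length $n$ is

$$\mathcal C(Z)=\min_{1\le m\le n^\gamma}\{-\log\tilde f(Z;m)+\ell(m)\}, \tag{2}$$

where the cost of encoding $m$ satisfies $0\le\ell(m)\le c_0\log(2m)$.

Let $\mu$ be the counting measure of $Z$, and let $f_m$ be the histogram equal to $m\mu(I)$ on each bin $I$ of grid $m$. Define

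$$e_a=-\log\tilde f(Z;a)+\ell(a)-\mathcal C(Z),\qquad \Gamma_a=a+\frac{e_a}{\log n},\qquad d(a,b)^2=\sum_{z\in Z}\log^2\frac{f_a(z)}{f_b(z)}.$$

Thus $\mathcal A(G)=\{a\le n^\gamma:\Gamma_a\le G\}$ consists of the grids that have few bins and waste few digits.

**Theorem 1.** *Let $1/2<\gamma<1$. There is a constant $C$, and for each $\varepsilon>0$ there are constants $\omega$ and $n_0$, such that the following hold for all $n\ge n_0$, all strings $Z$ of length $n$ and all $G\ge1$.*

*(a). The $d$-diameter of $\mathcal A(G)$ is at most $CG\sqrt{\log n}$.*

*(b). $\mathcal A(G)$ can be split into at most $(\log n)^\omega$ classes of $d$-diameter at most $\varepsilon G\sqrt{\log n}$.*

No assumption is made on the origin of $Z$. The scale $G\sqrt{\log n}$ is the one needed for testing: a random fluctuation of this size is compared with a parameter cost of order $G\log n$.

## 3. Size of the test for homogeneity

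Let $X_1,\dots,X_k$ be independent simple random samples of sizes $n_1,\dots,n_k$, and let $Z$ be the pooled sample, of size $n$. The separate description has length

$$\mathcal C(X_1,\dots,X_k)=\min_{1\le m_i\le n_i^\gamma}\Big\{-\sum_{i=1}^k\log\tilde f(X_i;m_i)+\ell(m_1,\dots,m_k)\Big\}. \tag{3}$$

The test rejects homogeneity when $\mathcal C(X_1,\dots,X_k)\le\mathcal C(Z)$. Its *size* $\alpha_n$ is the supremum of the rejection probability over all common distributions $\nu$ on $[0,1)$. We consider any sequence of sample sizes with $n\to\infty$, under the following conditions.

(i). $k\ge2$ is fixed, and $\rho_i=n_i/n\ge\rho$ for a constant $\rho>0$.

(ii). $0\le\ell(m_1,\dots,m_k)\le c_0\log(m_1+\dots+m_k)$, and $\ell(1,\dots,1)>\ell(1)$.

The parameter codes of [8], with equal widths and fixed precision, satisfy these requirements on $\ell$.

**Theorem 2.** *Suppose (i) and (ii) hold and $1/2<\gamma<1$.*

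*(a). There is $c>0$ such that $\alpha_n\le n^{-c}$ for all large $n$.*

*(b). If $\max_i\rho_i\to\rho_*$, then $\alpha_n\ge n^{-\kappa-o(1)}$, where $\kappa=\dfrac{1-\sqrt{\rho_*}}{2(1+\sqrt{\rho_*})}$.*

Part (a) covers unbounded densities, singular distributions and atoms. Part (b) shows that the decrease is indeed only polynomial, and slow: for two samples of equal size, $\kappa=3/2-\sqrt2\approx0.086$. We have not determined the exact exponent.

**Theorem 3.** *Suppose (i) and (ii) hold and $0<\gamma<1/2$.*

*(a). $\alpha_n\to1$. If $\gamma<1/4$, this remains true when the supremum is restricted to smooth densities $p$ with $1/2\le p\le3/2$ and $|p'|\le1$.*

*(b). There is a single density with values in $[1/2,3/2]$ under which the rejection probability has upper limit 1.*

**Theorem 4.** *Suppose (ii) holds, $\gamma=1$, $k=2$ and $n_1=n_2$. Then $\liminf\alpha_n\ge1/2$.*

The two failures have different causes. Below the square root, several grids can be exactly tied, with no better grid available to the pooled code. At $\gamma=1$, the pooled code can be driven to use $n$ bins while each sample needs only $n/2$, so that merging saves no parameters. Our proofs do not decide the case $\gamma=1/2$.

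## 4. Proofs of the theorems

Write $\Lambda=\log n$ and $M=\lfloor n^\gamma\rfloor$, and take $n$ large. The letters $c,C$ denote positive constants that may change from line to line, and "whp" means with probability tending to 1. Put

$$L(S;m)=\sum_jN_j\log\frac{mN_j}{N},\qquad R(S;m)=L(S;m)-\log\tilde f(S;m).$$

The maximized log-likelihood $L$ does not decrease when $m$ is replaced by a multiple.

**Lemma 1.** *For $m\le N$,*

$$R(S;m)=(m-1)\log\frac Nm+\frac12\log N-\frac12\sum_j\log(N_j+1)+O(m), \tag{4}$$

$$\max\Big\{0,\ \frac{m-1}2\log\frac Nm-Cm\Big\}\le R(S;m)\le(m-1)\log(N+1). \tag{5}$$

*Proof.* By (1),

$$R=\log\binom{N+m-1}{m-1}+\log\Big\{\binom{N}{N_1,\dots,N_m}\prod_j(N_j/N)^{N_j}\Big\}.$$

The expression in braces is a probability, which gives the upper bound. Stirling's formula gives (4), and Jensen's inequality then gives the second lower bound. Finally $R\ge0$, because $\tilde f$ is an average of histogram likelihoods. ◁

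For a sample from $\nu$ let $\Delta(S;m)=\sum_jN_j\log\{N_j/(N\nu(I_j))\}\ge0$, where the $I_j$ are the bins. If $\nu$ has density $p$ with bin averages $p_m$, then

$$L(S;m)=\sum_{x\in S}\log p_m(x)+\Delta(S;m). \tag{6}$$

Agrawal ([1], Theorem I.3) proved that $E e^{t\Delta(S;m)}\le(1-t)^{-(m-1)}$ for $0\le t<1$. Take $t=1/2$ and sum Markov's inequality over $m$. For each fixed $\eta>0$, uniformly in $\nu$,

$$\Pr\{\Delta(S;m)>\eta m\Lambda\text{ for some }m\ge1\}\le4n^{-\eta/2}. \tag{7}$$

**Lemma 2.** *A knot of grid $a$ and a different knot of grid $b$ are at least $\gcd(a,b)/(ab)$ apart. At most $2aby+\gcd(a,b)$ knots of grid $a$ in $[0,1)$ lie within distance $y$ of grid $b$.*

*Proof.* The difference of two knots is $(jb-j'a)/(ab)$. As $j$ runs through $0,\dots,a-1$, the residue $jb$ modulo $a$ takes each multiple of $\gcd(a,b)$ exactly $\gcd(a,b)$ times. Both statements follow. ◁

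In Lemmas 3 to 5 we assume $1/2<\gamma<1$ and $1\le G<\sqrt n\,\Lambda$, so that $2G\le M$. For a constant $C_1$ fixed by the next lemma, call $a$ *stable* if $G\le a<2G$ and

$$\int\big(\sqrt{f_{ta}}-\sqrt{f_a}\big)^2\le C_1tG\Lambda\qquad\text{for all integers }t\ge1\text{ with }ta\le M. \tag{8}$$

**Lemma 3.** *Every $a\in\mathcal A(G)$ has a stable multiple $a'$ with $d(a,a')^2\le CG\log(2G)\Lambda$.*

*Proof.* Put $a'=a\lceil G/a\rceil\in[G,2G)$. For $m\le M$, the minimality in (2) and the bounds (5) give

$$L(Z;m)-L(Z;a)\le e_a+R(Z;m)+\ell(m)\le C(G+m)\Lambda .$$

If $b$ divides $m$, then $L(Z;m)-L(Z;b)=\int f_m\log(f_m/f_b)\ge\int(\sqrt{f_m}-\sqrt{f_b})^2$. Since $L(Z;a')\ge L(Z;a)$, this proves (8) for $a'$.

The ratio $r=f_{a'}/f_a$ lies in $[0,2G]$, where $r\log^2r\le C\log(2G)(r\log r-r+1)$. Multiplying by $f_a$ and integrating gives $d(a,a')^2\le C\log(2G)\{L(Z;a')-L(Z;a)\}$. ◁

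Let $F(x)=\mu[0,x)$, and let $F_m(x)=\int_0^xf_m$ be its linear interpolant on grid $m$. Condition (8) only sees $F$ at fractions with denominator at most $M$. A single grid resolves distances of order $1/M$, but all the grids together resolve much smaller ones. The next lemma exploits this by the second moment method of metric Diophantine approximation (cf. [3]), and is the essential use of $\gamma>1/2$.

**Lemma 4.** *If $a$ is stable, there are numbers $\beta_I\ge0$, indexed by its bins, with $\sum_I\beta_I\le C(G\Lambda+G^4/n)$, such that $|F-F_a|\le\sqrt{\mu(I)\beta_I}$ on $I$ outside a set of measure $|I|/16$.*

*Proof.* If $G\ge\sqrt n$, take $\beta_I=\mu(I)$. Otherwise put $\delta=G^2/n<1$ and $\sigma=\gamma-1/2$. Let $Q$ be the power of 2 in $(n^{\sigma/3}/2,n^{\sigma/3}]$, and let $r$ be the least integer with $Q^r\ge\delta^{-1/2}$. Then $1\le r\le C$. Choose $q_1,\dots,q_r$ independently and uniformly from $\{1,\dots,Q\}$, and put $v=q_1\cdots q_r$ and $t=Qv$. Then $ta\le2Q^2\sqrt n\le M$.

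Fix a bin $I$ and identify it with $[0,1)$. Let $u$ be $F-F_a$ on $I$, extended periodically. Given $t$, let $\zeta$ be uniform on $\{0,1/t,\dots,(t-1)/t\}$.

We first bound $E|u(\zeta)|$. Let $t_0,t_1,\dots$ be the chain of divisors

$$1,\ 2,\ 4,\ \dots,\ Q,\ Qq_1,\ Qq_1q_2,\ \dots,\ t.$$

Since $q_j\le Q$, we have $\sum_{i\ge1}\sqrt{t_i}/t_{i-1}\le5+r$. Put $h_I(s)^2=\int_I(\sqrt{f_{sa}}-\sqrt{f_a})^2$. By the Cauchy–Schwarz inequality, $\int_I|f_{sa}-f_a|\le2\sqrt{\mu(I)}\,h_I(s)$.

On each bin of grid $t_{i-1}a$, the difference $|F_{t_ia}-F_{t_{i-1}a}|$ is at most the integral of $|f_{t_ia}-f_{t_{i-1}a}|$ over that bin. Given the chain, $\zeta$ falls in each such bin of $I$ with probability $1/t_{i-1}$. Also $F=F_{ta}$ at $\zeta$. Telescoping gives

$$E|u(\zeta)|\le\sqrt{\mu(I)}\,b_I,\qquad b_I=2E\sum_{i\ge1}\frac{h_I(t_i)+h_I(t_{i-1})}{t_{i-1}}.$$

By Minkowski's inequality and (8), $\sum_Ib_I^2\le CG\Lambda$.

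Next let $Y$ be independent and uniform on $[0,\delta]$, and let $w$ be the density modulo 1 of either $\zeta+Y$ or $\zeta-Y$. Its $h$-th Fourier coefficient has modulus at most $\Pr(t\mid h)\min\{1,(|h|\delta)^{-1}\}$. Let $t'=Qv'$ be an independent copy of $t$. By Parseval's identity,

$$\|w-1\|_2^2\le E\sum_{j\ne0}\min\big\{1,(j\delta\operatorname{lcm}(t,t'))^{-2}\big\}\le\frac4{\delta Q}\,E\frac{\gcd(v,v')}{vv'}.$$

An integer up to $n$ has $n^{o(1)}$ divisors, so $v$ takes any given value with probability at most $n^{o(1)}Q^{-r}$. Summing over the possible common divisors shows that $\sum_{v,v'\le V}\gcd(v,v')/(vv')\le(1+\log V)^3$. As $\delta Q^{2r}\ge1$, we obtain $\|w-1\|_2^2\le n^{o(1)}/Q\to0$.

Finally, $u(x)+\mu(I)x$ is nondecreasing on the real line. Hence the negative part of $u(\zeta+Y)$ and the positive part of $u(\zeta-Y)$ both have mean at most $\theta=\sqrt{\mu(I)}\,b_I+\delta\mu(I)$. By Markov's inequality, each of the sets $\{u<-64\theta\}$ and $\{u>64\theta\}$ has measure at most $1/64+\|w-1\|_1\le1/32$. Take $\beta_I=64^2(b_I+\delta\sqrt{\mu(I)})^2$, and note that $\delta^2\sum_I\mu(I)=G^4/n$. ◁

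For stable $a$ and $b$, a *cell* is a nonempty intersection $U$ of a bin of $a$ with a bin of $b$. Let $D_U$ be the value of $|\sqrt{f_a/G}-\sqrt{f_b/G}|$ on $U$. Let $d_U^2$ be the contribution of $U$ to $d(a,b)^2$.

Call a cell *long* if $|U|\ge1/(4G)$. All bins have length in $(1/(2G),1/G]$. Therefore a knot belonging to only one of the two grids is an endpoint of a long cell.

**Lemma 5.** *For stable $a$ and $b$ there are $\beta_U\ge0$ with $\sum_U\beta_U\le C(G\Lambda+G^4/n)$ such that*

$$G|U|D_U\le\sqrt{\beta_U},\qquad d_U^2\le\sqrt{\beta_U}\,D_U. \tag{9}$$

*Proof.* Let $y$ be a knot of $b$ interior to a bin $I$ of $a$, and let $I\cap I'$ be a long cell with endpoint $y$. Put $\theta=\sqrt{\mu(I)\beta_I}+\sqrt{\mu(I')\beta_{I'}}$ and $\beta=\beta_I+\beta_{I'}$. By Lemma 4, the linear function $F_a-F_b$ is bounded by $\theta$ on a part of this cell of measure at least $1/(8G)$. So it is bounded by $C\theta$ on the closed cell, and its slope is bounded by $CG\theta$.

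The slope bound gives $\mu(I')\le2\mu(I)+C\theta$, and hence $\mu(I')\le C(\mu(I)+\beta)$. Since $F(y)=F_b(y)$, it follows that $|F(y)-F_a(y)|\le C(\sqrt{\mu(I)\beta}+\beta)$. The left side is also at most $\mu(I)$. Thus in all cases it is at most $C\sqrt{\mu(I)\beta}$.

Now let $U$ be any cell, and let $A,B$ be the values of $f_a/G,f_b/G$ on it. Let $\bar\beta$ be the sum of the numbers from Lemma 4 over all bins, of either grid, whose closures meet the closure of $U$. At an endpoint of $U$, either $F=F_a$ or the preceding bound applies. The same holds with $a$ and $b$ exchanged. With $\eta=G|U|$ this gives

$$|\mu(U)-\eta A|\le C\sqrt{A\bar\beta},\qquad|\mu(U)-\eta B|\le C\sqrt{B\bar\beta}.$$

Subtracting gives $\eta D_U\le C\sqrt{\bar\beta}$.

Suppose $A\ge B>0$; if the smaller value is zero, the cell contains no data. From $\log(1+x)\le\min(x,\sqrt x)$ we get $B\log^2(A/B)\le4D_U^2$ and $\sqrt B\log^2(A/B)\le4D_U$. Hence

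$$d_U^2\le\big(\eta B+C\sqrt{B\bar\beta}\big)\log^2(A/B)\le4\eta D_U^2+C\sqrt{\bar\beta}D_U\le C\sqrt{\bar\beta}D_U .$$

Let $\beta_U$ be a large constant multiple of $\bar\beta$. Each bin touches a bounded number of cells, so the bound on the sum follows. ◁

*Proof of Theorem 1.* On the data we have $1\le f_a\le n^2$. So for $G\ge\sqrt n\,\Lambda$ the squared diameter is at most $4n\Lambda^2\le4G^2$, and both parts hold.

For smaller $G$, Lemma 3 lets us replace each grid by its stable multiple. The error is at most $CG\sqrt\Lambda$, and it is an arbitrarily small multiple of $G\sqrt\Lambda$ once $G$ is large. For bounded $G$ part (b) is trivial, since $|\mathcal A(G)|\le G$.

Suppose $G\ge n^{1/3}$. Each bin contains at most three cells, so $\sum_UD_U^2\le Cn$. By (9) and the Cauchy–Schwarz inequality,

$$d(a,b)^2\le C\sqrt{nG\Lambda+G^4}\le CG^2\sqrt\Lambda ,$$

and again both parts hold.

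Suppose from now on that $G<n^{1/3}$. Then

$$\sum_U\beta_U\le CG\Lambda,\qquad d_U^2\le\frac{\beta_U}{G|U|}. \tag{10}$$

Every cell has length at least $1/(ab)>1/(4G^2)$, and (a) follows.

For (b), fix a large $K$, and let $G$ be large in terms of $K$. Fix one stable $a$. Put $\tau=K^{-2}G^{3/2}\Lambda^{1/2}$, and call a cell of a pair $(a,b)$ *sharp* if $D_U\ge\tau$.

By (10), the cells longer than $K/G^2$ contribute at most $CG^2\Lambda/K$ to $d(a,b)^2$. Any other cell joins a knot of $a$ to a knot of $b$. If such a cell exists, Lemma 2 gives $\gcd(a,b)\le4K$, and then shows that there are at most $24K$ of them. By (9), each one that is not sharp contributes at most $CG^2\Lambda/K^2$. Therefore

$$\sum_{U\text{ not sharp}}d_U^2\le CG^2\Lambda/K. \tag{11}$$

Let $\mathcal X$ be the set of interior knots of $a$ at which $\sqrt{f_a/G}$ jumps by at least $\tau/2$ in absolute value. This set does not depend on $b$. By (9), a long cell has $D_U\le C\sqrt{G\Lambda}<\tau/4$, and a cell with $D_U\ge\tau/4$ has length at most $CK^2/G^2$.

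A sharp cell therefore has an endpoint $x$ which is a knot of $a$ only, and the cell on the other side of $x$ is long. Since $f_b$ does not jump at $x$, we get $x\in\mathcal X$.

Conversely, a point of $\mathcal X$ is either a knot of $b$ or an endpoint of a cell with $D_U\ge\tau/4$. So it lies within $CK^2/G^2$ of grid $b$. If some stable $b$ has a sharp cell, Lemma 2 gives first $\gcd(a,b)\le CK^2$ and then $|\mathcal X|\le CK^2$. If no $b$ has one, (11) already proves (b).

Thus, up to the error (11), every $\log(f_b/f_a)$ is a sum of functions $\theta1_U$, at most one for each point of $\mathcal X$ and each side of it. Each has $L^2(\mu)$ norm at most $CG\sqrt\Lambda$. For a given point and side the intervals $U$ are nested. Group the nonzero functions by locating $\log\mu(U)$ to within $K^{-6}$, and $\theta\sqrt{\mu(U)}/(G\sqrt\Lambda)$ to within $K^{-3}$. Let the zero function form one more group. There are at most $CK^9\Lambda$ groups, each of diameter at most $CK^{-3}G\sqrt\Lambda$.

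Classify $b$ by the list of its groups. This gives at most $(CK^9\Lambda)^{CK^2}$ classes, of diameter at most $CK^{-1/2}G\sqrt\Lambda$. Taking $K$ large proves (b). ◁

*Proof of Theorem 2.* (a). Let $N_{ij}$ and $N_j$ be the counts of $X_i$ and $Z$ on grid $a$. Put

$$\xi_i(a)=\sum_{z\in X_i}\log f_a(z)-\rho_i\sum_{z\in Z}\log f_a(z),\qquad O_i(a)=\sum_jN_{ij}\log\frac{N_{ij}}{\rho_iN_j}\ge0 .$$

Then $L(X_i;a)=\rho_iL(Z;a)+\xi_i(a)+O_i(a)$. Consequently

$$-\sum_i\log\tilde f(X_i;a_i)-\mathcal C(Z)=\sum_i\big\{\rho_ie_{a_i}+R(X_i;a_i)-\rho_iR(Z;a_i)-\rho_i\ell(a_i)\big\}-\sum_iO_i(a_i)-\sum_i\xi_i(a_i). \tag{12}$$

The choice $a_1=\dots=a_k=1$ never causes rejection, because $\ell(1,\dots,1)>\ell(1)\ge\mathcal C(Z)$. For any other choice, $\sum(a_i-1)\ge\sum a_i/(k+1)$.

By (4), $R(X_i;a)\ge R(Z;a)-Ca$. By (5) and $\gamma<1$, $R(Z;a)\ge c(a-1)\Lambda-Ca$. As $1-\rho_i\ge\rho$, the first sum on the right of (12) is at least $c_1\Lambda\sum_i\Gamma_{a_i}$ for a constant $c_1>0$.

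Fix $\eta>0$. Since $\sum_lO_l(a)=\sum_l\Delta(X_l;a)-\Delta(Z;a)$, (7) gives $O_i(a)\le k\eta a\Lambda$ for all $i$ and $a$, except with probability $4kn^{-\eta/2}$.

List the pooled observations in random order and condition on the list. The positions occupied by $X_i$ form a uniformly distributed subset of size $n_i$. Their indicators are negatively associated [6], so Hoeffding's inequality holds for their linear combinations with nonnegative coefficients. Applying it to the positive and negative parts of $\log(f_a/f_b)$ gives

$$\Pr\{|\xi_i(a)-\xi_i(b)|>x\mid Z\}\le4\exp\{-x^2/(2d(a,b)^2)\}.$$

Use Theorem 1 with $\varepsilon=\eta/2$, pick a representative of each class, and take $x=\eta G\Lambda$. Apply the last bound to all pairs of representatives, and to each grid with its own representative. We get

$$|\xi_i(a)-\xi_i(b)|\le3\eta G\Lambda\qquad\text{for all }a,b\in\mathcal A(G),$$

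except with probability $4\Lambda^{2\omega}n^{-\eta^2/(2C^2)}+4/n$.

Since $1\le\Gamma_a\le n^2$, it suffices to take the union over $i$ and over $O(\Lambda)$ values of $G$ that are powers of 2. Let $a_0$ minimize $\Gamma_a$. Outside an event of polynomially small probability, $|\xi_i(a)-\xi_i(a_0)|\le6\eta\Gamma_a\Lambda$ for all $i$ and $a$.

But $\sum_i\xi_i(a_0)=0$. So (12) is at least $\{c_1-(k+6)\eta\}\Lambda\sum_i\Gamma_{a_i}$, which is positive for small $\eta$. Hence the test does not reject. None of the bounds depends on $\nu$.

(b). Fix a small $\eta>0$. Let $p=1\pm(1-\eta)\sqrt{\Lambda/n}$ on the left and right halves of $[0,1)$. Whp the left half contains $n/2+(1-\eta+o(1))\sqrt{n\Lambda}/2$ points of $Z$, and $\sum_{z\in Z}\log p(z)=\{(1-\eta)^2/2+o(1)\}\Lambda$.

Use $L(Z;m)\le L(Z;2m)$, (5), (6), and (7) with a sufficiently small constant. They show that whp $\log\tilde f(Z;m)\le-c\Lambda$ for all $2\le m\le M$. Hence $\mathcal C(Z)=\ell(1)$.

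Let $X_i$ be a largest sample. If its left count exceeds $n_i/2+(1+\eta)\sqrt{n_i\Lambda}/2$, then $\log\tilde f(X_i;2)\ge\eta\Lambda-C$. Giving two bins to $X_i$ and one to every other sample then causes rejection. Given $Z$, this count is hypergeometric with variance asymptotic to $\rho_*(1-\rho_*)n/4$. By Stirling's formula the event has probability $n^{-\kappa_\eta+o(1)}$, where

$$\kappa_\eta=\frac{\{1+\eta-(1-\eta)\sqrt{\rho_*}\}^2}{2(1-\rho_*)}.$$

Let $\eta\to0$. ◁

To prove Theorem 3 we plant exact ties. Call a density a *step density* if it is constant on the bins of some grid.

**Lemma 6.** *Let $0<\gamma<1/2$ and $s\ge2$. Let $p^0$ be a positive step density equal to 1 on an open interval $J$. There are step densities $p$, depending on $n$ and equal to $p^0$ outside $J$, such that $\|p-p^0\|_\infty\to0$ and the rejection probability has lower limit at least $1-1/s$.*

*Proof.* Constants may now depend on $s$, $p^0$ and $J$. Let $p^0$ be constant on the bins of grid $g$, and let $J_1,\dots,J_s$ be disjoint nondegenerate closed subintervals of $J$. Choose distinct primes $\pi_r$ with $\rho M/2\le g\pi_r\le\rho M$. Every sample may then use the grids $g\pi_r$.

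Put $T=\lfloor2g/\rho\rfloor!$, and let $\mathcal G_r$ be the set of knots of grid $T\pi_r$. Any multiple of $\pi_r$ up to $M$ divides $T\pi_r$. Let $\theta=n^{\gamma-1/2}\Lambda^2$, and let $\epsilon<1/(2T)$ be a small fixed positive rational.

Arrange the bins of grid $\pi_r$ inside $J_r$ in disjoint adjacent pairs. Discard a pair if its closure contains a point of $\mathcal G_r$ within $\epsilon/M$ of another $\mathcal G_{r'}$. By Lemma 2 at most $C(\epsilon M+1)$ pairs are discarded. So at least half remain if $\epsilon$ is small.

Let $V_r$ be a tent of height $h_r$ over each remaining pair, and zero elsewhere. Choose $h_r$ so that

$$\int(1+V_r')\log(1+V_r')=\theta^2 .$$

Then $h_r\le C\theta/M$, with $C$ independent of $\epsilon$. With $\phi(u)=(1-|u|)_+$, define

$$W(x)=\sum_{r=1}^s\sum_{y\in\mathcal G_r}V_r(y)\,\phi\big(M(x-y)/\epsilon\big),\qquad p=p^0+W'.$$

The nonzero bumps are disjoint, $W=V_r$ on $\mathcal G_r$, and $\|W'\|_\infty\le C\theta/\epsilon\to0$.

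Let $w_m$ denote the bin averages of $W'$, for $m\le M$. If $\pi_r$ divides $m$, then $w_m=V_r'$. If no $\pi_r$ divides $m$, then $\gcd(m,T\pi_r)\le T$ for every $r$. By Lemma 2, $W$ is then nonzero at no more than $C(\epsilon M+1)$ knots of grid $m$. Hence, for small $\epsilon$,

$$\int(1+w_m)\log(1+w_m)\le\int w_m^2\le4m\sum_jW(j/m)^2\le\theta^2/2. \tag{13}$$

There is a constant $m_0$ such that, for $m\ge m_0$, every bin meeting some $J_r$ lies in $J$. For such $m$ we have $p_m=p_m^0(1+w_m)$ and $\int p\,p_m^0/p^0=1$. By Markov's inequality, whp $\sum_{z\in Z}\log(p_m^0/p^0)(z)\le2\Lambda$ for all $m_0\le m\le M$. Smaller $m$ are covered by $L(Z;m)\le L(Z;m_0m)$.

By Hoeffding's inequality, whp all the sums $\sum_{z\in Z}\log(1+w_m(z))$ are within $O(\theta\sqrt{n\Lambda})=o(n\theta^2)$ of their means. By (13), the largest of them comes from a multiple of some $\pi_r$. Put

$$Y_{ir}=\sum_{x\in X_i}\log(1+V_r'(x))-n_i\theta^2.$$

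Let each sample use its best grid among the $g\pi_r$. From (5), (6) and (7), whp

$$\mathcal C(Z)-\mathcal C(X_1,\dots,X_k)\ge\sum_i\max_rY_{ir}-\max_r\sum_iY_{ir}-O(M\Lambda). \tag{14}$$

The functions $\theta^{-1}\log(1+V_r')$ are bounded and have disjoint supports. Under $p$ they have mean $\theta\to0$ and second moment tending to 2. So the variables $Y_{ir}/(\theta\sqrt{2n_i})$ converge jointly to independent standard normal variables. Moreover $M\Lambda=o(\theta\sqrt n)$.

Pass to any subsequence along which the $\rho_i$ converge. The right side of (14), divided by $\theta\sqrt n$, has a limit law that is strictly positive unless all $k$ maxima occur at the same $r$. That event has probability $s^{1-k}\le1/s$. ◁

*Proof of Theorem 3.* Lemma 6 with $p^0=1$ and arbitrary $s$ gives $\alpha_n\to1$. Its proof of the rejection probability is unchanged if $\phi$ is a smooth function supported in $[-1,1]$ with $0\le\phi\le\phi(0)=1$. Then $\|p'\|_\infty=O(\theta M)$, which tends to 0 when $\gamma<1/4$. This proves (a).

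For (b), start from $p^{(0)}=1$ and $n^{(0)}=1$. At stage $j$ apply Lemma 6 to $p^{(j-1)}$, with $J=(2^{-j},2^{1-j})$ and $s=j+1$. We obtain $n^{(j)}>n^{(j-1)}$ and a step density $p^{(j)}$ such that

$$\|p^{(j)}-p^{(j-1)}\|_\infty\le2^{-j-2}/n^{(j-1)},$$

and such that the rejection probability under $p^{(j)}$ at $n=n^{(j)}$ is at least $1-2/(j+1)$. The uniform limit $p$ is a density with values in $[3/4,5/4]$. At $n=n^{(j)}$ the laws of the data under $p$ and $p^{(j)}$ differ by at most $2^{-j-2}$ in total variation. ◁

For Theorem 4 put $\epsilon=1/20$ and $q=19/20$. Let $\Pi_y$ be a Poisson variable with mean $y$, and define

$$\varphi(y)=E\log(1+\Pi_y),\qquad\psi(x)=q\varphi(qx)-\log(1+x),\qquad\Phi(\lambda)=\frac1\lambda\int_0^\lambda\psi+\epsilon\log\min(\lambda,2).$$

Note that $\int_0^y\varphi=E\log(\Pi_y!)$.

**Lemma 7.** *There is $c>0$ such that $\Phi(\lambda)\le\Phi(1)-c(1-1/\lambda)$ for all $\lambda\ge1$.*

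*Proof.* We have $\lambda\Phi(\lambda)=\int_0^\lambda\psi^*$, where $\psi^*(x)=\psi(x)+\epsilon(1+\log x)$ for $x\le2$ and $\psi^*(x)=\psi(x)+\epsilon\log2$ for $x>2$. Summing the Poisson series gives $\Phi(1)=-0.1095\ldots$. So it suffices to show that $\psi^*\le-0.11$ on $[1,\infty)$.

Since

$$\varphi''(y)=E\log\frac{(\Pi_y+1)(\Pi_y+3)}{(\Pi_y+2)^2}\ge\log\frac34,$$

the second derivative of $\psi^*$ is at least $-1/4$ on $(1,2)$ and on $(2,\infty)$. On an interval of length $h$ in either range, $\psi^*$ therefore exceeds its larger end value by at most $h^2/32$.

To three decimals, the values of $\psi^*$ at $1$, $3/2$ and $2$ are $-0.121$, $-0.123$ and $-0.118$, and all three are below $-0.118$. This settles $[1,2]$. The values of $\psi$ at $2,3,\dots,7$ are below $-0.19$, which settles $(2,7]$. For $x\ge7$, Jensen's inequality gives $\psi(x)\le q\log(1+qx)-\log(1+x)$. This bound is decreasing and is below $-0.146$ at $x=7$. ◁

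*Proof of Theorem 4.* Write $n=2N$. Select $s=\lceil\Lambda^2\rceil$ bins $[j/N,(j+1)/N)$, called *spikes*, with two properties. First, any two spikes are more than $n^{-1/2}$ apart. Second, for every $1\le r<N$, at least a quarter of the selected $j$ have the fractional part of $rj/N$ in $[1/4,3/4]$.

Independent uniform choices have both properties whp. For the second, note that at least a third of any nontrivial finite subgroup of $\mathbb R/\mathbb Z$ lies in $[1/4,3/4]$, and apply Hoeffding's inequality.

Let $\nu$ be the mixture, with weights $q$ and $\epsilon$, of the uniform distributions on $[0,1)$ and on the union of the spikes. We first show that the pooled code selects $m=n$. With $\lambda=n/m$, (1) gives

$$\log\tilde f(Z;m)=\sum_j\log(N_j!)-m\int_0^\lambda\log(1+x)\,dx+O(\Lambda). \tag{15}$$

Suppose $\sqrt n\le m\le n$. A bin missing the spikes has a binomial count with mean $q\lambda$. A binomial law is dominated in convex order by the Poisson law with the same mean, so $E\log(N_j!)\le\int_0^\lambda q\varphi(qx)\,dx$.

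At most $3s$ bins meet a spike, and each meets only one. If such a bin contains a fraction $u$ of the spike and $y=u\epsilon n/s$, then $E|N_j-y|\le2\sqrt n$. Hence $E\log(N_j!)=y\log y-y+O(\sqrt n\,\Lambda)$.

Let $H_m$ be the average over the spikes of the entropy $\sum u\log(1/u)$ of these fractions. Since $u\le\min(\lambda,2)/2$, the quantity $H_m^+=H_m-\log\{2/\min(\lambda,2)\}$ is nonnegative. With $B_n=\epsilon n\{\log(\epsilon n/(2s))-1\}$ we obtain, uniformly in $m$,

$$E\log\tilde f(Z;m)\le B_n+n\Phi(\lambda)-\epsilon nH_m^++o(n). \tag{16}$$

For $m=n$ we have $H_m^+=0$, and the Poisson limit theorem with Fatou's lemma gives equality in (16).

For $N<m<n$, apply the second property with $r=n-m$. A quarter of the spikes begin with a piece occupying between $1/4$ and $3/4$ of a bin, so $H_m^+\ge c$. For $\sqrt n\le m\le N$, Lemma 7 gives $\Phi(\lambda)\le\Phi(1)-c$. For $m<\sqrt n$, the information inequality and convexity give

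$$E\log\tilde f(Z;m)\le n\int p_m\log p_m\le\epsilon n\Lambda/2,$$

whereas $B_n\sim\epsilon n\Lambda$.

Thus $m=n$ beats every other grid by $cn$ in expectation. Changing one observation changes (15) by at most $\Lambda$. By the bounded differences inequality [7], whp all these code lengths are within $o(n)$ of their means. So whp the pooled code selects $m=n$.

Now let both samples use grid $N$. Let $Z_j$ be the pooled counts on that grid. For a subset $S$ of the pooled points with counts $S_j$, put $\Psi(S)=\sum_j\log\binom{Z_j}{S_j}$. Let $X^*$ be the set of points lying in the left halves of their bins. By (15) and its analogue for the two samples, whp

$$\mathcal C(Z)-\mathcal C(X_1,X_2)\ge\Psi(X^*)-\Psi(X_1)-O(\Lambda). \tag{17}$$

List the points in random order and condition on the bin of grid $N$ containing each. The density of $\nu$ is constant on these bins. So $X^*$ is determined by independent fair coins, while $X_1$ is an independent uniform subset of size $N$. We may assume, since it holds whp, that the spikes contain $n'=(\epsilon+o(1))n$ points, that every other bin contains at most $\Lambda$ points, and that at least $cn$ of the other bins contain exactly two.

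For both subsets, whp $S_j=Z_j/2+O(\sqrt{Z_j\Lambda})$ on all spikes. The spikes therefore contribute $O(\Lambda^3)$ to (17).

Let $\Psi'(S)$ be the sum over the other bins, and let $U$ be the number of points of $S$ in them. Under fair coins, $\Psi'$ and $U$ are sums of independent terms of size $O(\Lambda)$, and both have variance at least $cn$. They are uncorrelated, as is seen by replacing $S$ with its complement. After standardization they therefore converge to independent standard normal variables.

The restriction of $X_1$ to these bins has likelihood ratio

$$\binom{n'}{N-U}2^{-n'}\Big/\Big\{\binom nN2^{-n}\Big\}$$

with respect to fair coins. By the local limit theorem this is uniformly within $o(1)$ of $\epsilon^{-1/2}\exp\{-qu^2/(2\epsilon)\}$, where $u$ is the standardized value of $U$. This is a bounded continuous function of $u$ alone. Hence $\Psi'(X_1)$, with the same standardization, has the same normal limit as $\Psi'(X^*)$.

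The two are conditionally independent and fluctuate on a scale of at least $c\sqrt n$. So the right side of (17) is positive with probability tending to $1/2$. ◁

## References

[1] Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Information Theory* 66, 6297–6302.

[2] Choi, J., Spencer, N.A. and Miller, J.W. (2026). Robust model comparison using likelihood as data. arXiv:2602.23355.

[3] Duffin, R.J. and Schaeffer, A.C. (1941). Khintchine's problem in metric Diophantine approximation. *Duke Math. J.* 8, 243–255.

[4] Hall, P. and Hannan, E.J. (1988). On stochastic complexity and nonparametric density estimation. *Biometrika* 75, 705–714.

[5] Holmes, C.C., Caron, F., Griffin, J.E. and Stephens, D.A. (2015). Two-sample Bayesian nonparametric hypothesis testing. *Bayesian Analysis* 10, 297–320.

[6] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* 11, 286–295.

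[7] McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, Cambridge University Press, 148–188.

[8] Qian, G. (2010). Stochastic complexity, histograms and hypothesis testing of homogeneity. *European Journal of Pure and Applied Mathematics* 3, 51–80.

[9] Qian, G., Gabor, G. and Gupta, R.P. (1996). Test for homogeneity of several populations by stochastic complexity. *Journal of Statistical Planning and Inference* 53, 133–151.

[10] Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.

[11] Rissanen, J. (1989). *Stochastic Complexity in Statistical Inquiry*. World Scientific, Teaneck, NJ.

[12] Rissanen, J., Speed, T.P. and Yu, B. (1992). Density estimation by stochastic complexity. *IEEE Trans. Information Theory* 38, 315–323.

[13] Ryabko, B. and Astola, J. (2006). Universal codes as a basis for time series testing. *Statistical Methodology* 3, 375–397.

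[14] Vuong, Q.H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica* 57, 307–333.

[15] Yu, B. and Speed, T.P. (1992). Data compression and histograms. *Probability Theory and Related Fields* 92, 195–229.
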